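# Imputation-Powered Inference with Many Covariates: An Exact Efficiency Bound and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sets with many covariates rarely contain a fully observed unit. We determine when a regression coefficient can still be estimated at rate $\sqrt N$, and how precisely, if the number of covariates is proportional to the sample size $N$. Every unit may have its own observation pattern, the covariance matrix is unknown, and no sparsity is assumed. The answer depends on one number $\rho$, computed from the patterns and the correlation structure. For $\rho<1$, we construct an asymptotically normal estimator with feasible confidence intervals, and we show that it attains the exact local minimax variance at Gaussian distributions. Its validity extends to non-Gaussian data and misspecified imputation models under an analogous spectral condition. For $\rho\ge1$, no estimator is uniformly $\sqrt N$-consistent, even on an arbitrarily small neighborhood. In a factor model, $\rho$ is asymptotically the largest eigenvalue of the matrix of reciprocal pairwise sample sizes.

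**Keywords:** Missing Data, Imputation, Many Covariates, Efficiency Bound, Bias Correction, Cross-Fitting, U-Statistics

## 1 Introduction

Adding controls to a regression makes it more likely that each unit lacks at least one of them. Complete cases therefore disappear in exactly the applications where the number of covariates $L$ is large relative to the sample size $N$. A theory of inference without complete cases has to account for both facts.

Duan and Pelger (2026) show how to do without complete cases when $L$ is fixed. They debias each entry of the regression moment on the set $Q_{hl}$ of units that report covariates $h$ and $l$, and they obtain asymptotic normality at rate $\sqrt{N_*}$, where $N_*=\min_{h,l}|Q_{hl}|$. Their theory also fixes the number of observation patterns. It leaves open how many covariates a given incomplete data set can support, and how much the best possible use of imputation can achieve.

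In this paper, we answer both questions for linear regression with exogenous missingness. With complete data, least squares requires $L<N$ and has variance proportional to $1/(N-L)$. We find the counterparts of this condition and this variance for general observation patterns. Our results have three parts.

First, we construct an estimator of a regression coefficient and of its variance. It gives valid confidence intervals whenever the norm $\rho_P$ of an explicit linear map on matrices stays below one (Theorem 1). The distribution $P$ need not be Gaussian, the regression need not be linear, and the imputation model need not be correct.

Second, we derive the efficiency bound at a Gaussian distribution with a general covariance matrix (Theorem 2). The bound is an infinite series whose first term is the Cramér–Rao bound. When $L$ is proportional to $N$, the later terms are of the same order as the first, and no estimator can avoid them. Our estimator attains the bound when the imputation model is accurate.

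Third, we show that the series diverges exactly where inference at rate $\sqrt N$ becomes impossible (Theorem 3). This statement covers all estimators, including those based on nonlinear imputation. For factor models, the condition for inference is

$$\lambda_{\max}(M)<1,\qquad M=\big(1/|Q_{hl}|\big)_{h,l\le L}. \tag{1}$$

It can be checked from the observation patterns alone. If all pairs are observed about equally often, it reads $L<N_*$.

Section 2 explains the results in an example. Section 3 defines the model and the estimator, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Our work connects three lines of research. The first concerns inference with imputed covariates. Zhao and Candès (2025) and Chen, McCormick, Mukherjee, and Wu (2025) debias on complete cases, and Duan and Pelger (2026) remove this requirement for additive moments. Efficiency theory goes back to Robins, Rotnitzky, and Zhao (1994); Berrett (2024) treats general exogenous patterns. These results do not cover a parameter whose dimension is proportional to $N$.

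The second concerns high-dimensional regression with missing covariates. Loh and Wainwright (2012) and Risebrow and Berrett (2026) give rates for estimating the coefficient vector in linear regression, and Choudhury, Verchand, Samworth, and Pananjady (2026) do so for logistic regression. Verchand and Montanari (2024) analyze particular imputation-based logistic estimators in the proportional regime. We are not aware of an earlier efficiency bound or threshold for a single coefficient in this regime with missing covariates and unknown covariance.

The third concerns many covariates that are fully observed. Cattaneo, Jansson, and Newey (2018) and Chen, Liu, and Mukherjee (2024) obtain inference with unknown covariance when the sample covariance matrix is invertible. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the cost of unknown covariance in higher dimensions. Closest to our lower bound is Lu (2026), who studies minimax estimation of a linear functional in the proportional regime and mixes over spiked precision matrices. We make no claim to the complete-data threshold $L=N$. Our contribution is the threshold and the exact variance under general observation patterns, which destroy the rotational symmetry of the complete-data problem.

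Several tools are borrowed.

- Our moment estimator is a MINQUE in the sense of Rao (1971).
- Removing bias through products over distinct samples is the idea behind Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008) and Kong and Valiant (2018).
- Our variance estimator is the unbiased one for U-statistics studied by Wang and Lindsay (2014).
- The two variance parameters in Lemma A.4 are those of Bandeira, Boedihardjo, and van Handel (2023).
- The analysis of the mixture likelihood is modeled on cycle expansions (Janson, 1995) and on likelihood ratios for weak spikes (Onatski, Moreira, and Hallin, 2013).

## 2 Illustrative Example

This section is informal. Its conclusions are made precise in Corollaries 1 and 2.

### 2.1 Simple Setup

The covariates are independent standard normal, but the researcher does not know this. The outcome is always observed. Each covariate is observed independently with probability $p<1$, so that $N_*\approx Np^2$. The target is the first coefficient $\theta_1$.

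### 2.2 Naive Approaches and Limitations

The expected number of complete cases is $Np^L$, which vanishes once $L\gg\log N$. One can instead estimate each moment on its own set $Q_{hl}$ and solve the normal equations. This is the estimator of Duan and Pelger (2026, Section 6) with zero weights.

The moments are then unbiased, but the solution is a nonlinear function of them. Suppose that $Y=X_1+\epsilon$ with independent noise, and let $E$ be the matrix of errors in the moments. The quadratic term in the expansion of $\hat\theta_1$ is $-\sum_lE_{1l}(E_{lY}-E_{l1})$. Its mean is

$$\sum_{l\ne1}\Big(\frac1{|Q_{1l}|}-\frac1{|Q_{ll}|}\Big)\approx\frac{L(1-p)}{Np^2}.$$

This is zero with complete data. With missing data, it exceeds $N^{-1/2}$ once $L\gg\sqrt N$.

### 2.3 Our Solution

Now let the second-moment matrix of $(X,Y)$ be $I+\Delta$, with $\Delta$ small. Then

$$\theta_1=\Delta_{1Y}-\sum_l\Delta_{1l}\Delta_{lY}+\sum_{l,h}\Delta_{1l}\Delta_{lh}\Delta_{hY}-\cdots.$$

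Each product can be estimated without bias by taking its factors from different units. At $\Delta=0$, a factor indexed by $(h,l)$ contributes variance $1/|Q_{hl}|$. Summing over all products suggests the variance

$$\frac1{Np}\sum_{j\ge0}\Big(\frac L{Np^2}\Big)^j=\frac{p}{Np^2-L},\qquad L<Np^2. \tag{2}$$

We show that (2) is attainable and cannot be improved, and that the rate $\sqrt N$ is lost when $L\ge Np^2$.

## 3 Main Model and Estimation

### 3.1 Problem Setup

Let $n=L+1$, and let $Z_i=(X_i,Y_i)\in\mathbb R^n$, $i\le N$, be i.i.d. with distribution $P$. Coordinate $l$ of unit $i$ is observed if $W_{il}=1$. The outcome is always observed. The patterns are independent of the data, and we condition on them. Write $\Gamma=\mathbb E[ZZ^\top]$, $\Sigma=\mathbb E[XX^\top]$ and $\theta=\Sigma^{-1}\mathbb E[XY]$. The target is a given linear combination of the entries of $\theta$.

The imputation model is a positive definite working value $\Gamma_0$ for $\Gamma$. It may be diagonal, or it may be fitted on separate data. Let $\Gamma_0=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular, and let $\Pi_i$ be the orthogonal projection onto $\operatorname{span}\{\Lambda^\top e_l:W_{il}=1\}$. Observing unit $i$ is equivalent to observing $\Pi_i\Lambda^{-1}Z_i$. Multiplying this vector by $\Lambda$ gives $Z_i$ with its missing entries replaced by their best linear predictions under $\Gamma_0$.

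We work with the standardized vectors $\Lambda^{-1}Z_i$ and denote them again by $Z_i$. The imputation model is then correct if $\Gamma=I$. Because $\Lambda$ is triangular, the target is a known affine function of

$$\psi=u^\top\theta,$$

where $u$ is a known unit vector and $\theta$ is the standardized coefficient. We append a zero to $u$ and $\theta$, and set $v=e_n$ and $J=I-vv^\top$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. Matrices carry the Frobenius inner product. On symmetric matrices, define

$$\mathcal I(B)=\sum_{i=1}^N\Pi_iB\Pi_i.$$

All objects may change with $N$, except for a constant $\kappa\ge6$.

**Assumption 1 (Observation patterns).** *We have $n\le\kappa N$, and $\langle B,\mathcal I(B)\rangle\ge(N/\kappa)\|B\|_F^2$ for all symmetric $B$.*

This holds for some $\kappa$ if $L=O(N)$, $N_*/N$ is bounded below, and $\Gamma_0$ has bounded condition number. Indeed, $\|\Pi_iB\Pi_i\|_F$ is at least $\|\Gamma_0\|^{-1}$ times the Frobenius norm of the block of $\Lambda B\Lambda^\top$ observed for unit $i$. Every entry lies in at least $N_*$ of these blocks. No complete cases are needed, and all patterns may be distinct.

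**Assumption 2 (Moments).** *We have $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$, and $\|Z^\top BZ-\operatorname{tr}(B\Gamma)\|_4\le\kappa\|B\|_F$ for all symmetric $B$.*

For example, $Z$ may be a well-conditioned linear transformation of independent standardized variables with bounded eighth moments.

### 3.2 Debiased Moments

The debiased second-moment matrix of the imputed data is

$$\hat\Gamma=\mathcal I^{-1}\Big(\sum_{i=1}^N\Pi_iZ_iZ_i^\top\Pi_i\Big). \tag{3}$$

It is unbiased for $\Gamma$ whether or not the imputation model is correct. For diagonal $\Gamma_0$, its $(h,l)$ entry is the average of $Z_{ih}Z_{il}$ over $Q_{hl}$.

The growth of variance along products of such matrices is described by the map

$$\mathcal T_P(B)=\mathbb E_P[\tilde EB\tilde E],\qquad\tilde E=\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}. \tag{4}$$

It is self-adjoint on the space of all $n\times n$ matrices. Let $\rho_P$ be its operator norm. For $P=\mathcal N(0,I)$, we write $\mathcal T$ and $\rho$. These depend only on the patterns and $\Gamma_0$.

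### 3.3 Cross-Fitting

Set $\eta=1/\kappa$ and $D=\lceil\kappa^2\log N\rceil$, and let $K\sim\sqrt N$ be a multiple of $2D$. Split the units into $K$ folds. Define $\mathcal I_k$ and $\hat\Gamma_k$ as above, using only fold $k$. We require

$$\text{all fold sizes}\le2N/K,\qquad\max_k\|K\mathcal I_k-\mathcal I\|\le N^{4/5}. \tag{5}$$

Independent uniform assignment satisfies (5) with probability tending to one, by the matrix Bernstein inequality (Tropp, 2012). Since (5) involves only the patterns, we fix a split that satisfies it.

For an ordered list $\mathbf k$ of $D$ distinct folds, define

$$\psi_{\mathbf k}=-u^\top(I-\eta J\hat\Gamma_{k_1})\cdots(I-\eta J\hat\Gamma_{k_D})v.$$

This is the result of $D$ gradient steps for least squares, started at zero, with a new fold at each step. Our estimator and its variance estimator are

$$\hat\psi=\operatorname*{ave}_{\mathbf k}\psi_{\mathbf k},\qquad\hat V=\hat\psi^2-\operatorname*{ave}_{\mathbf k\cap\mathbf k'=\emptyset}\psi_{\mathbf k}\psi_{\mathbf k'}. \tag{6}$$

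Both averages can be approximated in polynomial time (Appendix A.7).

## 4 Theoretical Results

### 4.1 Inferential Theory

**Theorem 1 (Asymptotic normality).** *Suppose Assumptions 1 and 2 hold and $\rho_P\le1-\delta$ for a fixed $\delta\in(0,1)$. Let $V_P=\operatorname{Var}_P(\hat\psi)$. Then*

$$\mathbb E\hat\psi-\psi=O(N^{-1}),\qquad NV_P=O(1),\qquad N(\hat V-V_P)\xrightarrow{p}0.$$

*If $\liminf NV_P>0$, then*

$$(\hat\psi-\psi)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*The last condition holds whenever $\operatorname{Var}(Z^\top BZ)\ge c\|B\|_F^2$ for a fixed $c>0$ and all symmetric $B$. In particular, it holds for centered Gaussian data.*

The theorem holds along every admissible sequence of distributions and patterns. The intervals $\hat\psi\pm z_{1-\alpha/2}\hat V^{1/2}$ therefore have uniform asymptotic coverage.

### 4.2 Efficiency Bound and Threshold

Let $P_\Delta=\mathcal N(0,I+\Delta)$, with target $\psi(\Delta)$. Since $\Gamma_0$ is restricted only by Assumption 1, small values of $\Delta$ describe a neighborhood of a general Gaussian distribution. Define

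$$V_1=u^\top\mathcal T(vv^\top)u,\qquad V_j=u^\top\mathcal T^j(vv^\top)u+u^\top\mathcal T^j(vu^\top)v\quad(j\ge2),\qquad V=\sum_{j\ge1}V_j. \tag{7}$$

The infima below range over all estimators. These may use $\Gamma_0$ and the radius $\varepsilon$.

**Theorem 2 (Exact efficiency bound).** *Suppose Assumption 1 holds and $\limsup\rho<1$. Then $NV$ is bounded away from zero and infinity for large $N$, and the following hold.*

1. *For every $\varepsilon\in(0,1/2)$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\psi}\ \sup_{\|\Delta\|_F\le\varepsilon}\frac{\mathbb E_\Delta(\tilde\psi-\psi(\Delta))^2}{V}\ge1.$$
2. *The estimator (6) satisfies*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\|\Delta\|\le\varepsilon}\Big|\frac{\mathbb E_\Delta(\hat\psi-\psi(\Delta))^2}{V}-1\Big|=0.$$

The term $V_1$ is the Cramér–Rao bound. The remaining terms are the cost of many unknown covariances, and they are negligible if $L=o(N)$. The lower bound holds on Frobenius balls, while the upper bound holds on the much larger operator-norm balls.

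**Theorem 3 (Impossibility).** *Suppose Assumption 1 holds and $\liminf\rho\ge1$. For every $\varepsilon\in(0,1/2)$ and $t>0$,*

$$\inf_{\tilde\psi}\ \sup_{\|\Delta\|_F\le\varepsilon}P_\Delta\big(|\tilde\psi-\psi(\Delta)|>t/\sqrt N\big)\to1.$$

Thus the threshold is exactly $\rho=1$, and the critical point belongs to the impossible side.

### 4.3 Explicit Thresholds

Reaching the threshold requires much less of the imputation model than attaining the variance $V$. Let $\mathcal K_P$ be the covariance operator of $ZZ^\top$ under $P$, minus its value under $\mathcal N(0,\Gamma)$.

**Proposition 1 (Robustness).** *Under Assumptions 1 and 2, there is a constant $C=C(\kappa)$ such that*

$$|\rho_P-\rho|\le C\big(\|\Gamma-I\|_F/\sqrt N+\|\mathcal K_P\|_F/N\big).$$

For the independent-component example after Assumption 2, the second term is $O(N^{-1/2})$. The first term vanishes even if the imputation model has errors of constant size in $o(N)$ directions.

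**Corollary 1 (Factor models).** *Suppose Assumption 1 holds, $N_*\ge N/\kappa$, and $\Gamma_0$ is a positive diagonal matrix plus a matrix of rank $o(N)$. Then $\rho=\lambda_{\max}(M)+o(1)$, with $M$ as in (1). If moreover $\Gamma_0$ is diagonal, $u=e_1$ and $\limsup\rho<1$, then*

$$V=(1+o(1))\sum_{l=1}^L\frac{[(I-M)^{-1}]_{1l}}{|Q_{ll}|}.$$

This gives (2). It also leads to a global statement in which no covariance information is supplied.

**Corollary 2 (A criterion based only on the patterns).** *Suppose $n\le\kappa N$ and $N_*\ge N/\kappa$. Fix $c>1$ and $1\le r_N=o(N)$. Consider all centered Gaussian distributions whose covariance matrix, in the original units, has eigenvalues in $[1/c,c]$ and squared off-diagonal entries summing to at most $r_N$. On this class, $\theta_1$ is uniformly $\sqrt N$-consistently estimable if and only if $\limsup\lambda_{\max}(M)<1$. In that case, (6) with $\Gamma_0=I$ and a sufficiently large $\kappa$ gives uniformly valid confidence intervals.*

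For suitable $r_N$, this class contains the well-conditioned Gaussian factor models with $o(N)$ factors, including those with dense regression coefficients.

Outside factor models, correlation changes the threshold.

**Corollary 3 (Independent missingness).** *Suppose the $W_{il}$ are independent Bernoulli$(p_l)$, and Assumption 1 holds with probability tending to one. Let $P$ be centered Gaussian and satisfy Assumption 2. Put $\bar\Pi=\mathbb E\Pi_1$ and $\Omega=\bar\Pi^{-1}\mathbb E[\Pi_1\Gamma\Pi_1]\bar\Pi^{-1}$. Then*

$$\rho_P=\frac{\operatorname{tr}[(\Gamma^{-1}\Omega)^2]}N+o_p(1),\qquad\rho=\frac{\operatorname{tr}(\bar\Pi^{-2})}N+o_p(1).$$

For example, let the covariates come in independent pairs with correlation $0.9$, let the outcome be independent of them, and let $p_l=1/2$. With a diagonal imputation model, each pair contributes the eigenvalues $1+1/(1\pm0.9)$ to $\Gamma^{-1}\Omega$. Theorem 1 then needs about $61.7$ units per covariate. With the correct model, each pair contributes the eigenvalues $0.725$ and $0.275$ to $\bar\Pi$, and about $7.6$ units per covariate suffice. By Theorem 3, no method can lower this requirement.

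## 5 Conclusion

For linear regression with exogenous missingness, one spectral quantity decides whether inference at rate $\sqrt N$ is possible with proportionally many covariates. Below the threshold, the efficiency bound is explicit, and debiased imputation attains it. Imputation improves precision, and it also increases the number of covariates that the data can support.

Three questions remain open: the minimax rate above the threshold, the treatment of endogenous missingness, and a fast implementation. The algorithm in Appendix A.7 is polynomial, but its exponent depends on $\kappa$ and can be large.

# Appendix

## A.1 Preliminary Bounds

Constants $C$ do not depend on $N$. We pass to subsequences along which the countably many bounded variances and covariances in question converge. This suffices for all the limits claimed. We write $H\otimes H$ for the map $B\mapsto HBH$.

For a centered random symmetric matrix $E$, let $\mathcal C_E$ be its covariance operator and let $\mathcal T_E(B)=\mathbb E[EBE]$. The two operators have the same entries $\mathbb E[E_{ab}E_{cd}]$, arranged differently. Hence

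$$\|\mathcal T_E-\mathcal T_{E'}\|\le\|\mathcal C_E-\mathcal C_{E'}\|_F\le n\|\mathcal C_E-\mathcal C_{E'}\|. \tag{A.1}$$

The Cauchy–Schwarz inequality and the singular value decomposition give, also for complex arguments,

$$\|\mathcal T_E(xy^*)\|\le\|\mathcal C_E\||x||y|,\qquad\|\mathcal T_E(B)\|\le\sqrt n\,\|\mathcal C_E\|\|B\|_F. \tag{A.2}$$

The covariance operator of $\hat\Gamma$ is

$$\mathcal C_P=\mathcal I^{-1}\Big\{\sum_i(\Pi_i\otimes\Pi_i)\operatorname{Cov}(ZZ^\top)(\Pi_i\otimes\Pi_i)\Big\}\mathcal I^{-1}. \tag{A.3}$$

At $P=\mathcal N(0,I)$ it equals $2\mathcal I^{-1}$, whose eigenvalues on symmetric matrices lie in $[2/N,2\kappa/N]$. By (A.2), $\|\mathcal T(xy^\top)\|_F^2\le C/N$ for unit vectors $x,y$. Since $\mathcal T$ is self-adjoint,

$$\rho\le2\kappa^2,\qquad1\le NV_1\le C,\qquad N|V_j|\le C\rho^{j-2}\quad(j\ge2). \tag{A.4}$$

For a constant $a$ and a centered variable $\xi$, direct expansion gives

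$$\mathbb E(a+\xi)^4\le(a^2+4\|\xi\|_4^2)^2. \tag{A.5}$$

Conditioning and Minkowski's inequality then yield $\|\sum\xi_i\|_4^2\le4\sum\|\xi_i\|_4^2$ for independent centered variables. Put $E_k=(\hat\Gamma_k-\Gamma)/K$. Assumption 2 and (5) imply

$$\|\langle B,E_k\rangle\|_4\le\frac{C\|B\|_F}{\sqrt{NK}},\qquad\Big\|\sum_k\mathcal C_{E_k}-\mathcal C_P\Big\|\le CN^{-6/5}. \tag{A.6}$$

For the second bound, apply (A.3) within each fold and use $\|(K\mathcal I_k)^{-1}-\mathcal I^{-1}\|\le CN^{-6/5}$.

## A.2 Gaussian Polynomials

Let $x$ be a standard Gaussian vector. For a polynomial $f$, its Wick version ${:}f{:}$ is the polynomial satisfying $\mathbb E[{:}f{:}(x+t)]=f(t)$ for all $t$. If $f(x)=\langle\mathsf f,x^{\otimes d}\rangle$, we call the tensor $\mathsf f$ a kernel of $f$; it need not be symmetric. Wick versions of homogeneous polynomials of different degrees are orthogonal, and $\|{:}f{:}\|_2^2\le d!\|\mathsf f\|_F^2$.

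We use three standard facts (Nourdin and Peccati, 2012, Chapters 2, 5 and 6).

- The product ${:}f{:}\,{:}g{:}$ is the sum, over all partial matchings between the indices of the two kernels, of the Wick polynomials of the contracted tensors.
- On polynomials of bounded degree, all $L^q$ norms with $2\le q<\infty$ are equivalent, uniformly in the dimension.
- Finitely many Wick versions of homogeneous polynomials of fixed positive degrees are jointly asymptotically normal if their covariances converge and all nontrivial partial contractions of each symmetrized kernel with itself tend to zero.

A *flattening* of a tensor divides its indices into inputs and outputs and views it as a matrix. We call a sequence of homogeneous polynomials of fixed positive degree *diffuse* if it has kernels of bounded Frobenius norm, and every flattening with at least one input and one output has operator norm tending to zero. Fixed linear combinations of diffuse polynomials of equal degree are diffuse.

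**Lemma A.1.** *Let $f_1,\dots,f_r$ be diffuse, and suppose the covariances of the ${:}f_a{:}$ converge. Then $({:}f_a{:})_a$ converges to a centered Gaussian vector $\zeta$, in distribution and in all moments. Moreover,*

$${:}f_{a_1}\cdots f_{a_s}{:}-\mathrm{He}_{a_1\dots a_s}({:}f_1{:},\dots,{:}f_r{:})\to0\quad\text{in }L^2,$$

*where $\mathrm{He}_{a_1\dots a_s}$ is the Hermite polynomial of $\zeta$ with leading term $\zeta_{a_1}\cdots\zeta_{a_s}$.*

*Proof.* Contract two kernels along indices that form a nonempty proper subset of the indices of one of them. The result has Frobenius norm at most a vanishing flattening norm times a bounded Frobenius norm. This proves asymptotic normality, and norm equivalence gives convergence of moments.

Now expand ${:}f_a{:}\,{:}f_{a_1}\cdots f_{a_s}{:}$ by the product formula. The same bound shows that every nonempty matching is negligible, unless it matches all indices of $f_a$ with all indices of a single $f_{a_t}$. The remaining terms give the recursion that defines the Hermite polynomials. Induction on $s$ and norm equivalence finish the proof. □

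For a matrix $A$ and vectors $a,y$ of bounded norm, we define the *path* and the *cycle* of length $j$ as the polynomials

$$G\mapsto\sqrt N\,a^\top G(AG)^{j-1}y,\qquad G\mapsto\operatorname{tr}(AG)^j.$$

We substitute symmetric matrices $G(x)$ of two types:

- **(i)** $G$ is linear in $x$, and $\|G(x)\|_F\le CN^{-1/2}|x|$.
- **(ii)** $G=S$, where $S(x)=\mathcal I^{-1}(\sum_ix_ix_i^\top)$ and $x=(x_i)\in\bigoplus_i\operatorname{ran}\Pi_i$.

Write $\Phi(B)=\bigoplus_i\Pi_iB\Pi_i$, so that $\|\Phi(B)\|_F^2=\langle B,\mathcal I(B)\rangle$.

**Lemma A.2.** *For both types, paths and cycles of fixed length are diffuse.*

*Proof.* The kernel of $G$ has two matrix indices and one or two Gaussian indices. We first establish three bounds on it.

(a) *A flattening with both matrix indices on one side and a Gaussian index on the other has norm at most $CN^{-1/2}$.* For type (i), this is the hypothesis. For type (ii), contracting the matrix indices with a symmetric $B$ gives $\Phi(\mathcal I^{-1}B)$, whose squared Frobenius norm is at most $\kappa\|B\|_F^2/N$. Contracting one Gaussian index with a unit vector leaves a tensor of squared norm at most $n\kappa^2/N^2$.

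Moving an index of dimension $n$ to the other side of a flattening increases its norm by a factor of at most $\sqrt n$. Hence (a) implies the other two bounds.

(b) *A flattening that separates the two matrix indices has norm at most $C$.*

(c) *The kernel has Frobenius norm at most $C\sqrt N$.*

View a path or cycle as a network with one node for each copy of $G$. Orient its edges without creating a directed cycle; the end vectors of a path may count as inputs or outputs. A flattening of the network is then a composition of flattenings of its nodes, tensored with identities. Its norm is at most a constant times the product of their norms.

Let $j\ge2$, and split the Gaussian indices into nonempty sets of inputs and outputs. There are distinct nodes $s,t$ such that $s$ has an input and $t$ has an output. Orient both edges at $s$ outward and both edges at $t$ inward, with one incoming and one outgoing edge at every other node. By (a) and (b), the network has norm $O(1/N)$. This tends to zero even after multiplication by $\sqrt N$.

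To bound the Frobenius norm, make all Gaussian indices outputs. For a path, orient all edges toward one node. The factor $N^{-1/2}$ from (a) cancels the prefactor. For a cycle, use one source and one sink, and apply (c) and (a).

For $j=1$, the polynomial is $\langle B,G\rangle$ with $B$ symmetric and $\|B\|_F\le C\sqrt N$. Its kernel is bounded by (a). For type (ii), we also have $\|\Phi(\mathcal I^{-1}B)\|\le CN^{-1/2}$. □

Let $\gamma(G)$ be the norm of the flattening that separates the matrix indices of $G$ from its Gaussian indices. For a $d$-linear form $\tilde q$ on matrices,

$$\|\text{kernel of }\tilde q(G_1,\dots,G_d)\|_F\le\|\tilde q\|_F\prod_t\gamma(G_t). \tag{A.7}$$

The natural multilinear form of a path has norm $\sqrt N|a||y|\|A\|_F^{j-1}$. Thus $\|\tilde q\|_F^2\le CN^d$ when $q$ is a path, or a product of two paths, of total degree $d$.

Suppose that $G=\sum_{k\le K}G_k$, where the summands depend on separate blocks of $x$ and $\gamma(G_k)\le C/\sqrt{NK}$. For such $q$,

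$${:}q(G){:}=\sum_{k_1,\dots,k_d\text{ distinct}}\tilde q(G_{k_1}-\mathbb EG_{k_1},\dots,G_{k_d}-\mathbb EG_{k_d})+O_{L^2}(K^{-1/2}). \tag{A.8}$$

Indeed, the unsymmetrized kernels of different ordered tuples are orthogonal. Each has squared norm $O(K^{-d})$ by (A.7), and only $O(K^{d-1})$ tuples contain a repetition. On a tuple without repetitions, taking the Wick version centers each factor.

Define the paths $\tau_j(G)=\sqrt N\,u^\top G(JG)^{j-1}v$. Let $G^\circ$ be a centered Gaussian matrix with covariance $2\mathcal I^{-1}$.

**Lemma A.3.** *For fixed $j$, both ${:}\tau_j(G^\circ){:}$ and ${:}\tau_j(S){:}$ have variance $NV_j+o(1)$.*

*Proof.* Write $G^\circ$ as a sum of $N$ independent Gaussian matrices with the same covariances as the matrices $\mathcal I^{-1}(x_ix_i^\top)$. Apply (A.8) with $K=N$. The variance of the sum over distinct indices depends only on these covariances, so it suffices to treat $G^\circ$. Since $\|I-J\|_F=1$, (A.7) allows us to replace $J$ by $I$.

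With independent copies $G_1,\dots,G_j$ of $G^\circ$, the variance is then

$$N\sum_\pi\mathbb E\big[u^\top G_1\cdots G_jv\cdot u^\top G_{\pi(1)}\cdots G_{\pi(j)}v\big],$$

where $\pi$ ranges over permutations. The identity and the reversal give $NV_j$.

For any other $\pi$, view the expectation as a network of $j$ covariance tensors, each with two indices from each product. The flattening between the two products has norm $O(1/N)$. Hence splits of one index against three have norm $O(N^{-1/2})$, and all splits of two against two have norm $O(1)$.

Orient each internal edge from the smaller to the larger label, and orient the first product from $u$ to $v$. The first product gives each node one input and one output. In the second product, orient each end vector so that its node has two inputs or two outputs from that product. The same happens at an interior local extremum of $\pi$, which exists because $\pi$ is not monotone. At least three nodes therefore split one against three, and the expectation is $O(N^{-3/2})$. □

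## A.3 Proof of Theorem 1

The next inequality controls products of growing length without losing a constant factor at each step.

**Lemma A.4.** *Let $H_k$ be a complex rectangular matrix that is linear in $E_k$, with $\mathbb E|\operatorname{tr}(B^*H_k)|^2\le(\nu/K)\|B\|_F^2$ for all $B$. Let $F=\sum_{|\mathcal A|=t}F_{\mathcal A}$, where the vector $F_{\mathcal A}$ is multilinear in $(E_k)_{k\in\mathcal A}$. Then*

$$\mathbb E\Big|\sum_k\sum_{\mathcal A\not\ni k}H_kF_{\mathcal A}\Big|^2\le\Big(\Big\|\sum_k\mathbb EH_k^*H_k\Big\|+t\nu\Big)\mathbb E|F|^2.$$

*Proof.* Terms involving different sets of folds are orthogonal. The squared terms sum to at most $\|\sum_k\mathbb EH_k^*H_k\|\,\mathbb E|F|^2$.

Each remaining cross term has the form $\mathbb E\langle H_kf,H_lg\rangle$, where $f=F_{\mathcal B\cup\{l\}}$, $g=F_{\mathcal B\cup\{k\}}$, $|\mathcal B|=t-1$, and $k\ne l$ lie outside $\mathcal B$. Conditionally on the folds in $\mathcal B$, it equals

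$$\sum_{a,b,c}\mathbb E\big[\overline{(H_k)_{ab}}\,g_c\big]\,\mathbb E\big[(H_l)_{ac}\,\bar f_b\big].$$

By duality, the hypothesis gives $\|\mathbb E[\xi H_k]\|_F^2\le(\nu/K)\mathbb E|\xi|^2$ for any scalar variable $\xi$. The Cauchy–Schwarz inequality thus bounds the cross term by $(\nu/2K)(\mathbb E|f|^2+\mathbb E|g|^2)$. Summing over $\mathcal B,k,l$ gives at most $t\nu\,\mathbb E|F|^2$. □

For a homogeneous polynomial $q$ of degree $d$ with multilinear form $\tilde q$, write

$$[q]=\sum_{k_1,\dots,k_d\text{ distinct}}\tilde q(E_{k_1},\dots,E_{k_d}).$$

The sum does not depend on the choice of $\tilde q$.

**Lemma A.5.** *Under the conditions of Theorem 1, let $q(E)=u^\top(AE)^jy$, where $A$ and $y$ may be complex, $\|\Gamma^{1/2}A\Gamma^{1/2}\|\le1+\delta/8$, and $|y|\le C$. Let $q'$ be another such polynomial, of degree $j'$. With $r=1-\delta/8$, for large $N$ and all $1\le j,j'\le D$,*

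$$\mathbb E|[q]|^2\le Cjr^j/N,\qquad\mathbb E|[qq']|^2\le C(j+j')^2r^{j+j'}/N^2.$$

*Proof.* Put $\tilde A=\Gamma^{1/2}A\Gamma^{1/2}$ and $\tilde E_k=\Gamma^{-1/2}E_k\Gamma^{-1/2}$. The map

$$\mathcal U(B)=\sum_k\mathbb E[\tilde E_k\tilde A^*B\tilde A\tilde E_k]$$

preserves positive semidefiniteness. By (A.1) and (A.6), its operator norm is at most $(1+\delta/8)^2(\rho_P+o(1))\le1-\delta/2$. By (A.2),

$$\|\mathcal U^t(I)\|\le C\frac{\sqrt n}N\|\mathcal U^{t-1}(I)\|_F\le C(1-\delta/2)^{t-1}.$$

With $r_0=1-\delta/4$, the matrix $B=\sum_{t\ge0}r_0^{-t}\mathcal U^t(I)$ therefore satisfies $I\preceq B\preceq CI$ and $\mathcal U(B)\preceq r_0B$.

Start from the vector $B^{1/2}\Gamma^{1/2}y$, and apply Lemma A.4 a total of $j-1$ times with $H_k=B^{1/2}\tilde A\tilde E_kB^{-1/2}$. Here $\sum_k\mathbb EH_k^*H_k\preceq r_0I$ and $\nu=C/N$. Each step multiplies the second moment by at most $r_0+CD/N\le r$.

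The last step uses the row vectors $H_k=u^\top AE_k\Gamma^{-1/2}B^{-1/2}$. For these, (A.6) shows that both parameters in Lemma A.4 are $O(1/N)$. This gives the factor $Cj/N$.

For $[qq']$, first build $[q']$, multiply it by the starting vector for $q$, and repeat the argument. □

**Step 1: Expansion.** Let $A$ now be $\Sigma^{-1}$ bordered with zeros, and put $w=v-\theta$ and $R=I-\eta J\Gamma$. Then $Rw=w$, and $R$ acts on $v^\perp$ as $I-\eta\Sigma$. Decompose

$$-u^\top(R-\eta JE)^Dv=\sum_{j=0}^Dp_j(E)$$

into homogeneous parts. The constant term is

$$\mathbb E\hat\psi=p_0=\psi-u^\top(I-\eta\Sigma)^D\theta=\psi+O(1/N).$$

Let $a_j=K^j/\{K(K-1)\cdots(K-j+1)\}$, which tends to one uniformly for $j\le2D$. Subtracting a constant from all $\psi_{\mathbf k}$ does not change $\hat V$. Hence

$$\hat\psi-p_0=\sum_{j\ge1}a_j[p_j],\qquad\hat V=(\hat\psi-p_0)^2-\sum_{j,j'\ge1}a_{j+j'}[p_jp_{j'}]. \tag{A.9}$$

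Put $A_z=\eta(z-R)^{-1}J$ and $y_z=(z-R)^{-1}v=w/(z-1)+\eta^{-1}A_z\theta$. Cauchy's formula on a large circle gives

$$p_j(E)=\frac{(-1)^{j-1}}{2\pi i}\oint z^D\,u^\top(A_zE)^jy_z\,dz.$$

Shrink the circle to radius $1-\alpha$, with $\alpha=\delta/(16\kappa^2)$. The only pole crossed is $z=1$, and it contributes $(-1)^{j-1}u^\top(AE)^jw$. On the new circle, each eigenvalue $\lambda$ of $\Sigma$ satisfies

$$|z-1+\eta\lambda|\ge\eta\lambda-\alpha\ge\eta\lambda(1-\delta/16).$$

Since $|\Gamma^{1/2}y|=|\Sigma^{1/2}y|$ on $v^\perp$, this gives $\|\Gamma^{1/2}A_z\Gamma^{1/2}\|\le1+\delta/8$. Lemma A.5 thus applies both to the residue and to the remaining integrand. The remaining integral carries the factor $(1-\alpha)^D\to0$.

Define $\phi_j(E)=\sqrt N\,u^\top(AE)^jw$, $U_j=[\phi_j]$ and $U_{jj'}=[\phi_j\phi_{j'}]$. After scaling by $\sqrt N$ and $N$, the two sums in (A.9) equal

$$\sum_{j\le m}(-1)^{j-1}U_j\qquad\text{and}\qquad\sum_{j,j'\le m}(-1)^{j+j'}U_{jj'}, \tag{A.10}$$

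up to remainders that vanish in $L^2$ as $N\to\infty$ and then $m\to\infty$. Lemma A.5 also gives $NV_P=O(1)$.

**Step 2: Gaussian replacement.** We use the replacement method of Mossel, O'Donnell, and Oleszkiewicz (2010). Induction over the folds, using (A.5), (A.6) and Minkowski's inequality, gives

$$\Big\|\sum_{\mathcal A}\big\langle q_{\mathcal A},\textstyle\bigotimes_{k\in\mathcal A}E_k\big\rangle\Big\|_4^2\le\displaystyle\sum_{\mathcal A}\Big(\frac C{NK}\Big)^{|\mathcal A|}\|q_{\mathcal A}\|_F^2.$$

The bound remains valid if some $E_k$ are replaced by independent centered Gaussian matrices $G_k$ with the same covariances.

For a statistic $U_j$ or $U_{jj'}$ of fixed degree $d$, each set $\mathcal A$ contributes $O(K^{-d})$. The part that involves a given fold therefore has $L^4$ norm $O(K^{-1/2})$. This part is linear in that fold's matrix. Replacing the matrix by $G_k$ leaves the first two Taylor terms of a smooth test function unchanged in expectation, with a remainder of order $K^{-3/2}$. Replacing all folds costs $O(K^{-1/2})$ and does not change second moments.

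**Step 3: Limit distribution.** Let $G=\sum_kG_k$ and $s_j^2=\lim\operatorname{Var}({:}\phi_j(G){:})$. By (A.8) and Lemmas A.1 and A.2,

$$(U_j,U_{jj'})_{j,j'\le m}\xrightarrow{d}\big(\zeta_j,\ \zeta_j\zeta_{j'}-1\{j=j'\}s_j^2\big)_{j,j'\le m},$$

where the $\zeta_j\sim\mathcal N(0,s_j^2)$ are independent. Put $s^2=\sum_js_j^2$, which is finite by Lemma A.5. Equations (A.9) and (A.10) give

$$\sqrt N(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,s^2),\qquad NV_P\to s^2,\qquad N\hat V\xrightarrow{p}s^2.$$

Finally, the lower bound on variances of quadratic forms and (A.3) give $\mathcal C_P\succeq c\,\mathcal I^{-1}\succeq c/N$. Since $|Au|\ge1/\kappa$ and $|w|\ge1$, we obtain $s_1^2>0$. □

## A.4 A General Lower Bound

Work along a subsequence on which $\sigma_j^2=\lim NV_j$ exists for every $j$. These limits are nonnegative by Lemma A.3, and $\sigma_j^2\le C^j$ by (A.4).

**Lemma A.6.** *Let $\ell\ge0$ be bounded, uniformly continuous, even, and nondecreasing on $[0,\infty)$. Under Assumption 1, for every $\varepsilon\in(0,1/2)$ and $s^2<\sum_j\sigma_j^2$,*

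$$\liminf\ \inf_{\tilde\psi}\ \sup_{\|\Delta\|_F\le\varepsilon}\mathbb E_\Delta\,\ell\big(\sqrt N(\tilde\psi-\psi(\Delta))\big)\ge\mathbb E\,\ell(s\xi),\qquad\xi\sim\mathcal N(0,1).$$

*Proof.* Pass to a subsequence along which the lower limit is attained. We construct a family of priors whose mixtures converge to a Gaussian location experiment.

**Step 1: The priors.** Fix $m$ with $\sum_{j\le m}\sigma_j^2>s^2$. For a small $\lambda>0$, put $\lambda_a=a\lambda$, $a\le m$. Solve a Vandermonde system to find weights $\omega_a$ such that

$$c_j:=\sum_{a\le m}\omega_a\lambda_a^j\quad\text{equals }(-1)^{j-1}\text{ for }1\le j\le m.$$

For $j>m$, we have $|c_j|\le C\lambda^{-m}(m\lambda)^j$. As $\lambda\to0$, both

$$\beta_1=\sum_j(-1)^{j-1}c_j\sigma_j^2\qquad\text{and}\qquad\beta_2=\sum_jc_j^2\sigma_j^2$$

therefore tend to $\sum_{j\le m}\sigma_j^2$. We take $\lambda$ so small that $\beta_1^2/\beta_2>s^2$ and the smallness conditions below hold. These conditions involve only $m,\kappa,\varepsilon$.

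Now fix $\bar h>0$, and put $\bar\omega=\bar h\max_a|\omega_a|$. In this proof, $C$ depends only on $m$ and $\kappa$, while $C'$ may also depend on $\lambda$ and $\bar h$. For $|h|\le\bar h$, take independent $g_{a\pm}\sim\mathcal N(0,J)$ and define

$$\mu_{a\pm}=N^{1/4}\sqrt{(\bar\omega\pm h\omega_a)/2}\,(u\pm v),$$

$$\Xi=\sum_{a,\pm}\lambda_a(\mu_{a\pm}+g_{a\pm})(\mu_{a\pm}+g_{a\pm})^\top,\qquad\Delta=\mathcal I^{-1}(\Xi).$$

The event $\mathcal G=\{|g_{a\pm}|^2\le2\kappa N\text{ for all }a,\pm\}$ fails with probability exponentially small in $N$. On $\mathcal G$, we have $\|\Delta\|_F\le C\lambda\le\varepsilon$ for large $N$. Let $\pi_h$ be the law of $\Delta$ given $\mathcal G$.

For symmetric $G$ with $m\lambda\|G\|<1$, Gaussian integration gives

$$\begin{aligned}\log\mathbb Ee^{\langle\Xi,G\rangle/2}&=\frac12\sum_{j\ge1}\sum_{a,\pm}\lambda_a^j\Big\{\frac{\operatorname{tr}(JG)^j}j+\mu_{a\pm}^\top G(JG)^{j-1}\mu_{a\pm}\Big\}\\&=\sum_{j\ge1}\{\chi_j(G)+hc_j\tau_j(G)\}.\end{aligned} \tag{A.11}$$

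Here $\chi_j$ is a fixed linear combination of one cycle and two paths of length $j$. It does not depend on $h$.

**Step 2: Exponential moments.** Put $\Delta_2=\mathcal I^{-1}\sum_{a,\pm}\lambda_a(g_{a\pm}g_{a\pm}^\top-J)$. On $\mathcal G$,

$$\|\Delta-\Delta_2\|_F\le C'N^{-1/4}. \tag{A.12}$$

For a unit vector $y$, each coordinate of $\Delta_2y$ is centered with variance at most $C\lambda^2/N^2$. Thus $N\mathbb E|\Delta_2y|^2\le C\lambda^2$. On $\mathcal G$, the function $\sqrt N|\Delta_2y|$ of the Gaussian vectors is $C\lambda$-Lipschitz. A Lipschitz extension to the whole space has median $O(\lambda)$. For small $\lambda$, Gaussian concentration gives $\mathbb E[1_{\mathcal G}\exp(N|\Delta_2y|^2)]\le C$. By Jensen's inequality,

$$\mathbb E\big[1_{\mathcal G}\exp\{N\operatorname{tr}(\Delta_2H\Delta_2)\}\big]\le C\qquad\text{if }H\succeq0,\ \operatorname{tr}H\le1. \tag{A.13}$$

Let $(\Xi',\Delta',\Delta_2',\mathcal G')$ be an independent copy. We claim that

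$$\mathbb E\big[1_{\mathcal G\cap\mathcal G'}e^{4\|\Phi(\Delta)\Phi(\Delta')\|_F^2}\big]\le C',\qquad\mathbb E\big[1_{\mathcal G}\,e^{2\langle\Delta,\Xi'\rangle}\big]\le C'. \tag{A.14}$$

For the first bound, (A.12) gives

$$\|\Phi(\Delta)\Phi(\Delta')\|_F\le\|\Phi(\Delta)\Phi(\Delta_2')\|_F+\|\Phi(\Delta'-\Delta_2')\Phi(\Delta_2)\|_F+C'.$$

For any symmetric $B$, we have $\|\Phi(B)\Phi(\Delta_2)\|_F^2\le N\operatorname{tr}(\Delta_2H\Delta_2)$, where $H=N^{-1}\sum_i\Pi_iB^2\Pi_i$ has trace at most $\|B\|_F^2$. In each of the two terms above, the first factor is independent of the second, and its argument has Frobenius norm at most $C\lambda$. Conditioning, (A.13) and the Cauchy–Schwarz inequality prove the first bound.

For the second, let $\bar\Xi=\mathbb E\Xi$, so that $\|\bar\Xi\|_F\le C'\sqrt N$. If $B$ is symmetric, $\|B\|_F\le1$ and $\lambda$ is small, then (A.11) gives

$$\log\mathbb Ee^{4\langle B,\Xi\rangle}\le4\langle B,\bar\Xi\rangle+C+C'\sqrt N(|Bu|^2+|Bv|^2). \tag{A.15}$$

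Apply this to $\Xi'$ with $B=\Delta/2$. By (A.12) and (A.13), every fixed exponential moment of $\sqrt N(|\Delta u|^2+|\Delta v|^2)$ on $\mathcal G$ is bounded for large $N$. Moreover, $\langle\Delta,\bar\Xi\rangle=\langle\mathcal I^{-1}\bar\Xi,\Xi\rangle$ and $\|\mathcal I^{-1}\bar\Xi\|_F\le C'N^{-1/2}$. A second application of (A.15) bounds $\mathbb Ee^{4\langle\Delta,\bar\Xi\rangle}$. The Cauchy–Schwarz inequality completes the proof of (A.14).

**Step 3: The limit experiment.** Under $P_\Delta$, the data $x=(\Pi_iZ_i)_i$ have law $\mathcal N(0,I+\Phi(\Delta))$. The likelihood ratio with respect to $P_0$ is

$$\mathcal L_\Delta=\sum_{k\ge0}\frac{{:}\langle\Xi,S(x)\rangle^k{:}}{2^kk!}.$$

To check this, note that $\langle\Xi,S(x)\rangle=x^\top\Phi(\Delta)x$, and integrate both sides against $e^{\langle t,x\rangle-|t|^2/2}$. Direct integration also gives $\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]=\det(I-\Phi(\Delta)\Phi(\Delta'))^{-1/2}$.

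Let $\mathcal L_h=\int\mathcal L_\Delta\,d\pi_h$, and let $\mathcal L_h^{(k)}$ be its $k$th term. Scaling $\Delta$ by $\sqrt2$ and expanding the log-determinant yields

$$\begin{aligned}\sum_k2^k\|\mathcal L_h^{(k)}\|_2^2&=\iint\det\big(I-2\Phi(\Delta)\Phi(\Delta')\big)^{-1/2}d\pi_h\,d\pi_h\\&\le\iint e^{\langle\Delta,\Xi'\rangle+2\|\Phi(\Delta)\Phi(\Delta')\|_F^2}\,d\pi_h\,d\pi_h\le C',\end{aligned} \tag{A.16}$$

where the last step uses (A.14).

For fixed $k$, removing the conditioning on $\mathcal G$ changes $\mathcal L_h^{(k)}$ by $o(1)$ in $L^2$, because the moments of its kernel grow only polynomially in $N$. By (A.11), the result is ${:}F_{k,h}(S){:}$, where $F_{k,h}$ is the part of degree $k$ in $\exp\sum_j(\chi_j+hc_j\tau_j)$.

By Lemmas A.1–A.3, along a further subsequence the pairs $({:}\chi_j(S){:},{:}\tau_j(S){:})$ converge jointly to independent Gaussian pairs $(\zeta_j^0,\zeta_j)$, with $\operatorname{Var}\zeta_j=\sigma_j^2$. Each $\mathcal L_h^{(k)}$ converges to the corresponding Hermite polynomial. The first-order part of this polynomial is $\zeta_k^0+hc_k\zeta_k$, whose variance is at most $C'2^{-k}$ by (A.16). Hence $\zeta^0=\sum_j\zeta_j^0$ and $\zeta=\sum_jc_j\zeta_j$ are well defined.

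The bound (A.16) also controls the sum over large $k$. Summing the Hermite expansion gives, jointly for finitely many $h$,

$$\mathcal L_h\xrightarrow{d}\exp\big\{\zeta^0+h\zeta-\tfrac12\operatorname{Var}(\zeta^0+h\zeta)\big\}. \tag{A.17}$$

In the limit experiment, $\zeta$ is sufficient for $h$. It is normal with variance $\beta_2$ and mean $h\beta_2$ plus a constant. This is equivalent to observing $\mathcal N(h,1/\beta_2)$.

**Step 4: The target under the prior.** The Neumann series gives

$$\sqrt N\psi(\Delta)=\sum_j(-1)^{j-1}\tau_j(\Delta).$$

For $j\ge2$, we have $|\tau_j(\Delta)|\le\sqrt N|\Delta u||\Delta v|\,\varepsilon^{j-2}$ on $\mathcal G$. By Step 2, $\sqrt N|\Delta u||\Delta v|=O_p(1)$. It therefore suffices to find the limit of each term.

The likelihood ratio of $G^\circ+\Delta$ with respect to $G^\circ$ is $\sum_k{:}\langle\Xi,G^\circ\rangle^k{:}/(2^kk!)$. By the definition of Wick polynomials and (A.11), every homogeneous $q$ of degree $k$ satisfies

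$$\mathbb E\,q(\Delta)=\mathbb E\big[{:}q(G^\circ){:}\ {:}F_{k,h}(G^\circ){:}\big]$$

under the unconditioned prior. Take $q=\tau_j$ and $q=\tau_j^2$, and apply Lemmas A.1–A.3. With $m_j=\lim\operatorname{Cov}({:}\tau_j(G^\circ){:},{:}\chi_j(G^\circ){:})$, we obtain

$$\mathbb E\tau_j(\Delta)\to m_j+hc_j\sigma_j^2,\qquad\mathbb E\tau_j(\Delta)^2\to(m_j+hc_j\sigma_j^2)^2.$$

Each term thus converges in probability, and the geometric tail bound makes the limits summable. For a constant $m_0$ that does not depend on $h$,

$$\sqrt N\psi(\Delta)\to m_0+\beta_1h\quad\text{in }\pi_h\text{-probability}. \tag{A.18}$$

**Step 5: Bayes risk.** Let $(q_h)$ be a finitely supported prior on $[-\bar h,\bar h]$. By (A.18), the minimax risk in the lemma is at least

$$\mathbb E_0\inf_d\sum_hq_h\,\mathcal L_h\,\ell(d-\beta_1h)-o(1).$$

The integrand is a Lipschitz function of $(\mathcal L_h)_h$. By (A.16) and (A.17), its expectation converges to the Bayes risk for estimating $\beta_1h$ from $\mathcal N(h,1/\beta_2)$.

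The constants $\beta_1,\beta_2$ do not depend on $\bar h$, so every finitely supported prior is allowed. Discretized normal priors of increasing variance give Bayes risks that approach $\mathbb E\ell(\beta_1\xi/\sqrt{\beta_2})\ge\mathbb E\ell(s\xi)$. □

## A.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By (A.4), along the subsequences considered above, $NV\to\sum_j\sigma_j^2\in[1,C]$. Part 1 follows from Lemma A.6 with $\ell(x)=\min(x^2,b)$, letting $b\to\infty$ and $s^2\uparrow\sum_j\sigma_j^2$.

For part 2, it suffices to consider sequences $P=P_\Delta$ with $\|\Delta\|\to0$. Assumption 2 holds eventually, because a centered standard Gaussian quadratic form has fourth moment at most $60\|B\|_F^4$. By (A.3), $N\|\mathcal C_P-2\mathcal I^{-1}\|\to0$. Hence $\rho_P-\rho\to0$ by (A.1), and Theorem 1 applies.

In the proof of that theorem, we now have $\|A-J\|\to0$ and $|w-v|\to0$. By (A.6), the covariance operators of $G$ and $G^\circ$ differ by $o(1/N)$ in operator norm. Their square roots therefore differ by $o(N^{-1/2})$. Represent both matrices as these square roots applied to one Gaussian vector. Then (A.7) shows that the kernels of $\phi_j(G)$ and $\tau_j(G^\circ)$ differ by $o(1)$. By Lemma A.3, $s_j^2=\sigma_j^2$ for every $j$. Thus $N\mathbb E(\hat\psi-\psi)^2\to\sum_j\sigma_j^2$. □

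**Proof of Theorem 3.** We show that $\sum_j\sigma_j^2=\infty$. For complex unit vectors $x,y$, the squared Frobenius norm of the symmetric part of $\bar yx^\top$ lies in $[1/2,1]$. Hence $1/N\le\mathbb E|y^*G^\circ x|^2\le2\kappa/N$. For Hermitian $B\succeq0$, this gives

$$\frac{\operatorname{tr}B}NI\preceq\mathcal T(B)\preceq\frac{2\kappa\operatorname{tr}B}NI. \tag{A.19}$$

The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenmatrix (Evans and Høegh-Krohn, 1978). Let $\mathcal T(B_0)=\rho B_0$ with $0\ne B_0\succeq0$. By (A.19), $B_0$ has condition number at most $2\kappa$. Since $\mathcal T(vv^\top)\succeq I/N\succeq B_0/(N\|B_0\|)$,

$$u^\top\mathcal T^j(vv^\top)u\ge\rho^{j-1}/(2\kappa N).$$

It remains to control the second term of $V_j$. By (A.19), the map $B\mapsto\mathcal T(B)-N^{-1}\operatorname{tr}(B)I$ is positive. It sends $B_0$ to at most $\vartheta\rho B_0$, where $\vartheta=1-1/(2\kappa)$, so its spectral radius is at most $\vartheta\rho$. It agrees with $\mathcal T$ on the invariant subspace of antisymmetric matrices. Thus $\mathcal T$ has norm at most $\vartheta\rho$ on that subspace.

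Let $H_+$ and $H_-$ be the symmetric and antisymmetric parts of $vu^\top$. For even $j$,

$$u^\top\mathcal T^j(vu^\top)v=\langle H_+,\mathcal T^jH_+\rangle-\langle H_-,\mathcal T^jH_-\rangle\ge-(\vartheta\rho)^{j-2}\|\mathcal TH_-\|_F^2\ge-\frac CN(\vartheta\rho)^{j-2}.$$

Therefore $NV_j\ge\rho^{j-2}\{\rho/(2\kappa)-C\vartheta^{j-2}\}$. Since $\liminf\rho\ge1$, we get $\sigma_j^2\ge1/(4\kappa)$ for all large even $j$.

Apply Lemma A.6 with $\ell(x)=\min\{1,(|x|-t)_+\}$, and let $s\to\infty$. □

## A.6 Proofs for Section 4.3

**Proof of Proposition 1.** On symmetric matrices, $\operatorname{Cov}(ZZ^\top)=2\Gamma\otimes\Gamma+\mathcal K_P$. For $H=\Gamma$ and $H=\Gamma^{-1/2}$, we have $\|H\otimes H-I\otimes I\|_F\le C\sqrt n\|\Gamma-I\|_F$. By (A.3), the covariance operator of $\tilde E$ differs from $2\mathcal I^{-1}$ by at most $C(\sqrt n\|\Gamma-I\|_F+\|\mathcal K_P\|_F)/N$ in Frobenius norm. Apply (A.1). □

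**Proof of Corollary 1.** First let $\Gamma_0$ be diagonal, and let $\bar M$ be the matrix (1) with the outcome included as index $n$. The entries of $G^\circ$ on and above the diagonal are independent, with variances $(1+1\{h=l\})\bar M_{hl}$. Hence

$$\mathcal T(B)=\operatorname{diag}(\bar M\operatorname{diag}B)+\bar M\odot B^\top,$$

where $\odot$ is the entrywise product. The second map has norm at most $\kappa/N$. Deleting index $n$ changes $\|\bar M\|$ by $O(N^{-1/2})$. Thus $\rho=\lambda_{\max}(M)+o(1)$.

For fixed $j$, the same formula gives $V_j=\sum_l(M^{j-1})_{1l}/|Q_{ll}|+O(N^{-2})$. After multiplication by $N$, both series have uniformly geometric tails. This proves the formula for $V$.

Now let $\Gamma_0$ differ from a positive diagonal matrix $\Psi$ by rank $r=o(N)$. Changing the square root $\Lambda$ conjugates all projections by one orthogonal matrix and leaves $\rho$ unchanged. Choose $\Lambda=\Psi^{1/2}(\Psi^{-1/2}\Gamma_0\Psi^{-1/2})^{1/2}$. Its second factor differs from $I$ by rank at most $r$. The ranges of $\Pi_i$ and $\operatorname{diag}(W_i)$ then share a subspace of codimension at most $r$, so $\|\Pi_i-\operatorname{diag}(W_i)\|_F^2\le2r$.

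Consequently $\mathcal I$ differs from its diagonal counterpart by $O(N\sqrt{rn})$ in Frobenius norm. Both inverses have operator norm at most $\kappa/N$, so they differ by $O(\sqrt{rn}/N)=o(1)$ in Frobenius norm. Apply (A.1). □

**Proof of Corollary 2.** With $\Gamma_0=I$, Assumptions 1 and 2 hold throughout the class after enlarging $\kappa$. The estimator (3) is equivariant under rescaling of the coordinates, so $\rho_P$ is invariant under such rescaling. After scaling to unit variances, $\|\Gamma-I\|_F^2=o(N)$. Proposition 1 and Corollary 1 give $\rho_P=\lambda_{\max}(M)+o(1)$ uniformly, and Theorem 1 proves sufficiency.

The class contains a Frobenius ball of fixed radius around $I$. Theorem 3, applied along a subsequence, proves necessity. □

**Proof of Corollary 3.** Let $H_i$ be either $\Pi_i$ or $\Pi_i\Gamma\Pi_i$, with mean $\bar H$. Changing one indicator changes $\Pi_i$ by a rank-one projection, and hence changes $H_i$ by a matrix of bounded trace norm. The Efron–Stein inequality gives

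$$\|\mathbb E(H_1\otimes H_1)-\bar H\otimes\bar H\|_F^2\le\mathbb E\big\{\operatorname{tr}[(H_1-\bar H)(H_2-\bar H)]\big\}^2\le Cn.$$

The sample average of the $H_i\otimes H_i$ has mean squared Frobenius error at most $Cn^2/N$. Thus $\|N^{-1}\sum_iH_i\otimes H_i-\bar H\otimes\bar H\|_F=O_p(\sqrt N)$.

Applying Assumption 1 to rank-one matrices and taking expectations gives $\bar\Pi\succeq I/(2\kappa)$ for large $N$. Put $\tilde\Omega=\Gamma^{-1/2}\Omega\Gamma^{-1/2}$. By (A.3), the covariance operator of $\tilde E$ is within $O_p(N^{-1/2})$ of $(2/N)\tilde\Omega\otimes\tilde\Omega$ in Frobenius norm. The map (4) for this covariance is

$$B\mapsto N^{-1}\{\operatorname{tr}(\tilde\Omega B)\tilde\Omega+\tilde\Omega B^\top\tilde\Omega\},$$

which has norm $N^{-1}\operatorname{tr}(\tilde\Omega^2)+O(1/N)$. Apply (A.1). For $\Gamma=I$, we have $\Omega=\bar\Pi^{-1}$. □

## A.7 Computation

We use a version of color-coding (Alon, Yuster, and Zwick, 1995). Partition the folds at random into $D$ equal groups, and average the $\hat\Gamma_k$ within each group. Then average the product defining $\psi_{\mathbf k}$ over all orders of the $D$ group means. A recursion over subsets of groups computes this in $O(D2^Dn^2)$ operations. By multilinearity, its conditional expectation given the data is $\hat\psi$.

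Its second moment is at most $C^D$. To see this, apply the expansion (A.9) with the groups as folds, so that $a_j\le e^j$. The polynomial $p_j$ is a sum of $\binom Dj$ products, and the powers of $R$ are uniformly bounded. Lemma A.4 bounds each product, summed over distinct groups, by $C^j$ in $L^2$.

Since $D=O(\log N)$, polynomially many independent partitions approximate $\hat\psi$ to within $N^{-2}$ in $L^2$. The same construction with $2D$ groups approximates the second average in (6). Errors of this size do not affect Theorems 1 and 2.
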